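# The Classification Logit Two-sample Test Can Point the Wrong Way: A Sharp Detection Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The classification logit test of Cheng and Cloninger trains a $\Lambda$-Lipschitz network with the softmax loss and compares the mean logits of two held-out samples. For data within distance about $\sigma$ of a $d$-dimensional manifold, their analysis gives power when the population objective exceeds $\Lambda(\sigma+n^{-1/(d+2)})$, up to logarithms. We show that for $d\ge3$ and accurately trained large networks, the true threshold is of order $\Lambda(\sigma+n^{-1/d})$. The term $\sigma$ is necessary once the ambient dimension exceeds a multiple of $\log n$.

The main result is the lower bound. At this signal level we construct densities for which, with high probability, *every* optimizer and near-optimizer of the training loss has a *negative* population statistic. The power of the logit test then tends to 0, while the power of the accuracy test built from the same network tends to 1. The cause is the way the softmax loss resolves tied label counts under a Lipschitz constraint.

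## 1 Introduction

A classifier trained to separate samples of $p$ from samples of $q$ gives a test of $p=q$. One may use its held-out accuracy [2]. Cheng and Cloninger [1] proposed the held-out difference of mean logits instead, and found it more powerful in their experiments.

Their theory passes through the population training objective $L[f]$, which bounds the mean $T[f]$ of the statistic from below. Suppose a smooth target function has $L[f_{\rm tar}]$ larger than the optimization and approximation errors plus $O(\sigma)+\tilde O(n^{-1/(d+2)})$. Then the trained logit $\hat f$ has $T[\hat f]\ge4L[\hat f]>0$.

This condition looks far from necessary. An overfitted logit can have a poor loss and still be positively correlated with $p-q$, and a weak positive correlation is enough for testing. We show that the correlation can be negative up to the point where uniform convergence of the loss forbids it. The contributions are as follows.

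- On every compact manifold of dimension $d\ge3$, we construct bounded densities with $L[f_{\rm tar}]\gtrsim r=\Lambda n^{-1/d}$, for which every logit within a small multiple of $r^{3/2}$ of the optimal training loss has $T[\hat f]\lesssim-r$. In ambient dimension $D\gtrsim\log n$, there are near-manifold densities with the same behavior at $r=\Lambda\sigma$.
- On these examples $T[\operatorname{Sign}\hat f]\gtrsim\sqrt r$. The network does learn the difference between $p$ and $q$, and the accuracy test detects it.
- We prove a matching upper bound. Thus the exponent $1/(d+2)$ in [1] can be improved to $1/d$ and no further, and the linear dependence on $\sigma$ and $\Lambda$ is sharp.

The lower bound holds however the training algorithm chooses among optimizers, even if it knows $p$ and $q$.

### 1.1 Related works

**Network two-sample tests.** Accuracy tests are studied in [2, 3], and accuracy and logit statistics are compared with deep kernel tests in [4]. Training guarantees in the neural tangent kernel regime are given in [5]. For tests on manifolds that use integral probability metrics without sample splitting, [6] gives upper bounds with exponents such as $1/d$. We know of no earlier lower bound for the Lipschitz-constrained logit test.

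**Ties and anti-learning.** The closest idea is Proposition 3 of Gerber, Han and Polyanskiy [7]. On a finite alphabet, the set of symbols seen strictly more often in the first sample can have less mass under $p$ than under $q$, in expectation. There the one-sided treatment of ties is a design choice, and random tie-breaking repairs it. Here it is forced by the loss, for all near-optimizers, in a fixed Euclidean dimension. Worse-than-chance prediction on special high-dimensional data was analyzed in [8]. Our classifier, in contrast, predicts better than chance.

**Suboptimality of empirical risk minimization.** Least squares and related estimators can miss the minimax rate over large classes [9, 10, 11], including Lipschitz functions [12]. These results concern the size of the estimation error, which does not determine the sign of $T[\hat f]$.

**Tools.** Our comparison arguments follow the lattice method of Topkis [14]. Lemma 4.2 is a discrete form of the Fourier bound for matching costs [15]. The upper bound is the argument of [1] combined with Dudley's estimate [13].

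## 2 Logit test by a Lipschitz network classifier

### 2.1 Preliminary: data and test statistics

Fix a compact connected smooth manifold $\mathcal M\subset\mathbb R^{D_0}\subset\mathbb R^D$ of dimension $d\ge1$. Constants never depend on $D$. Let $\mathcal P_\sigma$ be the set of distributions with
$$\Pr[\operatorname{dist}(X,\mathcal M)>t]\le3e^{-t/\sigma}\quad\text{for all }t>0 .$$
For $\sigma=0$, this means distributions supported on $\mathcal M$.

The training set and the test set each contain $n$ independent points from $p$ and $n$ from $q$. Put
$$T[f]=\int f\,(p-q),\qquad \hat T[f]=\frac1n\sum_{x\in X_{\rm te}}f(x)-\frac1n\sum_{y\in Y_{\rm te}}f(y).$$

Fix $\alpha\in(0,1/2)$. The *logit test* rejects when $\hat T[\hat f]$ exceeds the $(1-\alpha)$-quantile $t_\alpha$ of its permutation distribution. The *accuracy test* is the same test applied to $\operatorname{Sign}\hat f$. The permutation distribution is symmetric with variance $2\hat S^2/n$, where $\hat S^2$ is the sample variance of the $2n$ function values. Hence
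$$0\le t_\alpha\le\big(2\hat S^2/(n\alpha)\big)^{1/2}.\tag{1}$$

### 2.2 Training

Let $s(u)=1/(1+e^{-u})$ and $\ell(u)=\log(2s(u))$. Then $\ell'(u)=s(-u)$ and $-\frac14\le\ell''\le0$, so $u/2-u^2/8\le\ell(u)\le u/2$. The objectives of [1], which are maximized, are
$$L_n[f]=\frac1{2n}\Big(\sum_{x\in X_{\rm tr}}\ell(f(x))+\sum_{y\in Y_{\rm tr}}\ell(-f(y))\Big),\qquad L[f]=\mathbb E L_n[f].$$
For $\Lambda\ge1$, let $\mathcal F$ be the set of all $\Lambda$-Lipschitz functions on $\mathbb R^D$, and let
$$\mathcal O_\Delta=\{f\in\mathcal F:\ L_n[f]\ge\max_{\mathcal F}L_n-\Delta\}.$$
A training rule, possibly randomized, is *$\Delta$-accurate* if its output always lies in $\mathcal O_\Delta$.

This is the setting of [1] when the network is large. Indeed, any $f\in\mathcal F$ agrees at the distinct training points $z_i$ with
$$x\mapsto\max_i\min_{j\ne i}\Big\{f(z_i)+\frac{f(z_j)-f(z_i)}{|z_j-z_i|^2}\langle z_j-z_i,\,x-z_i\rangle\Big\}.$$
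This function is a $\Lambda$-Lipschitz ReLU network with $O(n^2D)$ weights (compare [16]). For architectures that contain these networks, $\Delta$ is the optimization error of [1]. That paper also asks $f$ to vanish somewhere on $\mathcal M$. In our examples the exact maximizers take both signs on $\mathcal M$ with high probability, so this condition is met.

### 2.3 Clusters and a tilted objective

The examples are assembled from small pieces. Let $0<c\le10^{-5}$. A *cluster with offset $c$* is a compact metric space $(Z,\varrho)$ of diameter at most $c/8$, with a base point $z_0$ and finite measures $\mu_p,\mu_q$. Write
$$\nu=\mu_p-\mu_q,\qquad \nu(f)=\int f\,d\nu,\qquad m=(\mu_p+\mu_q)(Z).$$
Let $A,B$ be independent Poisson processes with intensities $\mu_p,\mu_q$, and put
$$F(f)=\sum_{x\in A}\ell(f(x))+\sum_{y\in B}\ell(-f(y)),\qquad F^\nu(f)=F(f)+c\,\nu(f).$$
The added term rewards a large population statistic. It will let us bound that statistic over all near-maximizers of $F$ at once.

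Let $\mathcal K$ be the set of 1-Lipschitz functions on $Z$ with $|f(z_0)-c|\le c/2$. Its members take values in $[c/4,2c]$. It is compact, convex, and closed under pointwise maximum and minimum. Moreover,
$$F^\nu(f\vee f')+F^\nu(f\wedge f')=F^\nu(f)+F^\nu(f'),\tag{2}$$
and this identity holds term by term. Hence $F^\nu$ has a pointwise greatest maximizer on $\mathcal K$, which we denote by $f_\star$.

Call the cluster *calibrated* if $|\log(\mu_p(Z)/\mu_q(Z))-c|\le c/16$. Define the event
$$\mathcal E=\{|A|+|B|\ge m/2,\ \ |\log(|A|/|B|)-c|\le c/8\}.$$

**Lemma 2.1.** *A calibrated cluster has $cm/3\le\nu(Z)\le cm$ and $\Pr[\mathcal E\text{ fails}]\le4e^{-c^2m/C}$, with $C$ absolute. On $\mathcal E$:*

1. *A maximizer of $F$ or $F^\nu$ over $\mathcal K$ maximizes the same functional over all 1-Lipschitz functions.*
2. *If $f$ is 1-Lipschitz and $\min_Zf\le0$, then $F(f)\le\max_{\mathcal K}F-c^2m/80$.*

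### 2.4 Roadmap of analysis

Let $r$ be the variation of the logit that the Lipschitz constraint allows between neighboring sites.

1. In a cluster where $p$ has about $e^c$ times the mass of $q$, the trained logit stays near $c>0$.
2. A site with equally many training points of each label prefers logit 0. It is therefore pushed to the lowest value the constraint allows. The displacement is of order $r$, although the force is only of order $c$.
3. Ties are more frequent at sites of smaller mass. We give these sites an excess of $p$, and give heavier sites an excess of $q$. This contributes a negative term of order $r$ to $T$.
4. The offset contributes $O(c^2)$ to $T$. With $c=\delta\sqrt r$ and $\delta$ small, the negative term wins. The sign of the logit sees only the offset.

Sections 3 and 4 build clusters with $\nu(f_\star)<0$, and Section 5 assembles them. Proofs are in Section 6 and the Appendix.

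## 3 Example of data near a manifold

Put $\epsilon=10^{-3}$, $\lambda_{1}=4$, $\lambda_{-1}=100$ and $\lambda_0=0$. A *probe of type* $\tau\in\{1,-1,0\}$ is a set $P\subset Z$ at positive distance from $Z\setminus P$, with a probability measure $\pi_P$, on which
$$\mu_p=(\lambda_\tau s(c)+\tau\epsilon)\pi_P,\qquad\mu_q=(\lambda_\tau s(-c)-\tau\epsilon)\pi_P.$$
Its *state* is $\omega=(\tau,a,b)$, where $a=|A\cap P|$ and $b=|B\cap P|$. Its *size* is $a+b$. A state with $\tau\ne0$ is *up* if $a>b$ or $\omega=(1,0,0)$, and is *down* otherwise. In particular, every nonempty tie is down.

**Lemma 3.1.**

1. *$\Pr[\text{up}\mid\tau=-1]-\Pr[\text{up}\mid\tau=1]\ge0.03$.*
2. *Suppose that $z_0\notin P$, or that the cluster is calibrated and $\mathcal E$ holds. If $P$ is up and has size at most $1/(2c)$, then $f_\star(x)=f_\star(y)+\varrho(x,y)$ for some $x\in P$ and $y\in Z\setminus P$. If $P$ is down, then $f_\star(x)=f_\star(y)-\varrho(x,y)$ for some such $x,y$.*

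So the probes with an excess of $p$ are the ones less likely to be pushed up.

In both constructions below, with probes $P_j$ of types $\tau_j$,
$$\nu=\tanh(c/2)(\mu_p+\mu_q)+2\epsilon\sum_j\tau_j\pi_{P_j}.$$
Since $f_\star\le2c$, this gives
$$\nu(f_\star)\le c^2m+2\epsilon\sum_j\tau_j\pi_{P_j}(f_\star).\tag{3}$$

A ball in high dimension contains many nearly equidistant points. This gives the first example.

**Proposition 3.2.** *Let $r\le10^{-10}$ and $c=10^{-4}\sqrt r$. Let $Z$ have diameter at most $r$ and consist of $N$ probes, half of type $1$ and half of type $-1$. Suppose the probes have diameters at most $10^{-3}r$ and mutual distances at least $0.999r$. Then the cluster is calibrated, $m=52N$, and for an absolute constant $C$,*
$$\Pr[\nu(f_\star)>-10^{-5}rN]\le5e^{-rN/C}.$$

## 4 Clusters of intrinsic dimension $d$

In fixed dimension the probes interact through the Lipschitz constraints. The displacement of a probe may depend on its counts, and the surrounding values may leave it no room to move. We deal with both problems by placing the probes sparsely among heavily sampled sites.

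### 4.1 The lattice construction

The construction has parameters $\varpi,R,M,\theta,\delta$, with $R$ an integer. Given $r$, let $c=\delta\sqrt r$, and let $K$ be the largest multiple of $R$ not exceeding $c/(16\sqrt d\,r)$. Let $Q=[0,K]^d$, and let $\mathcal G$ be the set of centers of its unit cells. Give $Q$ any continuous metric $\varrho$ satisfying
$$r|x-y|\le\varrho(x,y)\le r(|x-y|+\theta).\tag{4}$$

Partition $Q$ into cubes $Q_j$ of side $R$, called blocks, and put $\mathcal G_j=\mathcal G\cap Q_j$. The cluster $Z$ is the union of the following closed Euclidean balls of radius $\theta$.

- For each $h\in\mathcal G$, there is a *heavy ball* $H_h$ centered at $h$. On it, $\mu_p$ and $\mu_q$ are uniform with masses $Ms(c)$ and $Ms(-c)$.
- For each block, there is a probe $P_j$ centered at $\xi_j$, with $\pi_{P_j}$ uniform. Its type is $1$ or $-1$ with probability $\varpi$ each, and is $0$ otherwise. The center $\xi_j$ is uniform on
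$$\Omega_j=\{x\in Q_j:\operatorname{dist}(x,\partial Q_j)\ge\sqrt R,\ \operatorname{dist}(x,\mathcal G)\ge1/R\}.$$

All types and centers are independent, and together they form the *design*. The base point $z_0$ is a fixed point of $\mathcal G$.

**Proposition 4.1.** *For each $d\ge3$ there are values of $\varpi,R,M,\theta,\delta$ and constants $\gamma_1,r_0>0$ such that, for all $r\le r_0$ and every metric satisfying (4),*
$$\mathbb E\,\nu(f_\star)\le-\gamma_1rK^d .$$
*The expectation is over the design and the samples. For every design, $MK^d\le m\le2MK^d$ and $|\nu|(Z)\le K^d$.*

### 4.2 Two lemmas on grid functions

Let $\mathcal L$ denote the nearest-neighbor graph Laplacian of a cubic grid. The first lemma says that a function must be rough in order to correlate with white noise.

**Lemma 4.2.** *Let $d\ge3$. Let $\zeta_v$, $v\in\{1,\dots,N\}^d$, be independent and centered, with variance at most 1. Let $u$ be a random function on this grid, possibly depending on $\zeta$, with $|u|\le N$ and with differences at most 1 between neighbors. Then $|\mathbb E\langle u,\zeta\rangle|\le C_dN^d$. Moreover, for $0<t\le1$,*
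$$|\mathbb E\langle u,\zeta\rangle|\le C_dN^d(t^{1/2}+N^{-1/2})+t^{-2}N^{d/2}\big(\mathbb E\|\mathcal Lu\|_2^2\big)^{1/2}.$$

The second lemma says that a rough function leaves room between its Lipschitz extensions. For $u:\mathcal G\to\mathbb R$, put
$$U_u(x)=\min_h\{u(h)+|x-h|\},\quad V_u(x)=\max_h\{u(h)-|x-h|\},\quad G_u=U_u-V_u.$$
Suppose that
$$|u(h)-u(h')|\le|h-h'|+\theta\quad\text{for all }h,h'\in\mathcal G.\tag{5}$$
Then $G_u\ge-\theta$ everywhere, and $G_u\le\sqrt d$ on $Q$.

**Lemma 4.3.** *For each $\beta>0$ there are $S\in\mathbb N$ and $\gamma\in(0,1)$, depending only on $\beta$ and $d$, with the following property. If $S$ divides $K$ and (5) holds with $\theta\le\gamma$, then*
$$\int_QG_u\ge\gamma\big(\|\mathcal Lu\|_1-\beta K^d\big)-\theta K^d.$$

## 5 Detection threshold of the network logit test

### 5.1 Assembling the clusters

Give $\mathbb R^D$ the metric $\varrho=\Lambda|\cdot|$. Consider $p,q$ supported on compact sets $Z_0,Z_1,\dots,Z_{2J}$ with the following properties.

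- (a) For $1\le i\le J$, the set $Z_i$ with $(\mu_p,\mu_q)=(np,nq)$ is a calibrated cluster with offset $c$ and mass $m$. For $i>J$, the same holds with $(\mu_p,\mu_q)=(nq,np)$.
- (b) $p=q$ on $Z_0$, and $p(Z_0)\ge1/2$.
- (c) $\varrho(Z_i,Z_{i'})\ge4c$ and $\varrho(Z_0,Z_i)\ge\operatorname{diam}_\varrho Z_0+3c$ for distinct $i,i'\ge1$.

Put $m_0=Jm/n$. In the next proposition the training samples may have any sizes, and $L_n$ keeps its factor $1/(2n)$.

**Proposition 5.1.** *Suppose that $\mathcal E$ holds in every cluster, and that the two training counts $a,b$ in $Z_0$ are positive with $|\log(a/b)|\le c$. Then every $f\in\mathcal O_\Delta$ satisfies*
$$T[f]\le\frac1n\sum_{i=1}^{2J}\nu_i(f_{\star,i})+\frac{2\Delta}c,\qquad T[\operatorname{Sign}f]\ge\frac23m_0c-\frac{320\Delta}{c^2}.$$

### 5.2 The lower bound

**Theorem 5.2.** *There are $\kappa,C>0$ depending only on $\mathcal M$, and $n_0$ depending only on $\mathcal M$ and $\alpha$, such that the following holds. Let $n\ge n_0$ and $\Lambda\ge1$, and consider either setting:*

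- *(On-manifold) $d\ge3$ and $r:=\Lambda n^{-1/d}\le(\log n)^{-3}$.*
- *(Near-manifold) $D\ge C\log n$, $\sigma\ge n^{-1/2}\log n$ and $r:=\Lambda\sigma\le\kappa$.*

*Then there are densities $p,q$ with $0.99q\le p\le1.01q$ and the properties below. In the first setting they are densities on $\mathcal M$ bounded by $C$. In the second they are Lebesgue densities in $\mathcal P_\sigma$.*

1. *Some smooth compactly supported $f_{\rm tar}\in\mathcal F$ has $L[f_{\rm tar}]\ge\kappa r$.*
2. *With probability at least $1-1/n$, every $f\in\mathcal O_{\kappa r^{3/2}}$ satisfies*
$$T[f]\le-\kappa r\qquad\text{and}\qquad T[\operatorname{Sign}f]\ge\kappa\sqrt r.$$
3. *For every $\kappa r^{3/2}$-accurate training rule, the logit test has power at most $2/n$, and the accuracy test has power at least $1-2/n$.*

These alternatives are easy to detect. The target is $f_{\rm tar}=c\chi$ for a smooth bounded function $\chi$ that does not depend on $n$, and $T[\chi]\gtrsim\sqrt r$. Comparing the means of $\chi$ therefore needs only $O(1/r)$ samples. On the manifold with $\Lambda=1$ this is $O(n^{1/d})$, while the logit test fails with $n$.

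### 5.3 The matching upper bound

**Proposition 5.3.** *Let $d\ge3$, $0\le\sigma\le1$ and $p,q\in\mathcal P_\sigma$, in any ambient dimension. There is $C=C(\mathcal M)$ such that, if*
$$\sup_{f\in\mathcal F}L[f]\ge\Delta+C\Lambda(\sigma+n^{-1/d}),$$
*then the logit test with any $\Delta$-accurate rule has power at least $1-C\alpha^{-1}n^{2/d-1}$.*

Define the *detection threshold* of a training rule as the supremum of $\sup_{\mathcal F}L$ over all pairs in $\mathcal P_\sigma$ on which its logit test has power below $1/2$. Theorem 5.2 and Proposition 5.3 give the following directly.

**Corollary 5.4.** *Let $d\ge3$, let $n$ be large, and let $r=\Lambda\max\{\sigma,n^{-1/d}\}\le(\log n)^{-3}$. If $\sigma>n^{-1/d}$, assume $D\ge C\log n$. Then the detection threshold of every $\kappa r^{3/2}$-accurate rule lies between $\kappa r$ and $Cr$.*

## 6 Proofs

### 6.1 Proofs in Section 3

**Proof of Lemma 3.1.** (1) First take $c=\epsilon=0$. Let $t_\lambda$ be the probability that two independent ${\rm Poisson}(\lambda/2)$ variables are equal. The up probabilities for types $-1$ and $1$ are $(1-t_{100})/2$ and $(1-t_4)/2+e^{-4}$.

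We have $t_4\ge e^{-4}(1+4+4)$. By Stirling's formula, $t_{100}\le\max_k\Pr[{\rm Poisson}(50)=k]\le0.0565$. So the difference of the up probabilities is at least $(7e^{-4}-0.0565)/2>0.035$.

Changing a Poisson mean by $x$ changes its law by at most $|x|$ in total variation. Restoring $c$ and $\epsilon$ therefore costs at most $4\epsilon+52c<0.005$.

(2) The number $\nu(P)=\lambda_\tau\tanh(c/2)+2\tau\epsilon$ has the sign of $\tau$, and its absolute value is at most $0.003$. The derivative of $F^\nu$ at $f_\star$ in the direction $\mathbf 1_P$ is
$$\sum_{x\in A\cap P}s(-f_\star(x))-\sum_{y\in B\cap P}s(f_\star(y))+c\nu(P).$$
Recall that $c/4\le f_\star\le2c$.

- If $a>b$ and $a+b\le1/(2c)$, the derivative is at least $\frac12-\frac{(a+b)c}2-0.003c>0$.
- If $a\le b$ and $b\ge1$, it is at most $-\tanh(c/8)+0.003c<0$.
- If $a=b=0$, it has the sign of $\tau$.

A small shift of $f_\star$ on $P$ in the improving direction must thus be infeasible. The constraint at $z_0$ is either unaffected or can be dropped by Lemma 2.1. By compactness, a Lipschitz constraint between $P$ and $Z\setminus P$ is tight in the stated direction. ∎

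**Proof of Proposition 3.2.** We have $r\le c/8$, and the cluster is calibrated because $\sum_j\tau_j=0$. Work on $\mathcal E$ and put $u=(f_\star-\min f_\star)/r$, so that $0\le u\le1$. By Lemma 3.1, $u\le0.002$ on each down probe, and $u\ge0.998$ on each up probe of size at most $1/(2c)$.

For type $1$, let $e_j$ indicate that $P_j$ is up. For type $-1$, let $e_j$ indicate that $P_j$ is up and has size at most $1/(2c)$. In all cases,
$$\tau_j\pi_{P_j}(u)\le\tau_je_j+0.002 .$$
By Lemma 3.1 and Markov's inequality, $\mathbb E\sum_j\tau_je_j\le\frac N2(-0.03+200c)\le-0.014N$. Hoeffding's inequality gives $\sum_j\tau_je_j\le-0.013N$ except with probability $e^{-N/C}$. Using $\sum_j\tau_j=0$ in (3), we obtain
$$\nu(f_\star)\le52\cdot10^{-8}rN-2\epsilon\cdot0.011\,rN\le-10^{-5}rN.$$
Lemma 2.1 bounds the probability that $\mathcal E$ fails. ∎

### 6.2 Proof of Proposition 4.1

Constants are fixed in the order $\gamma_0,\varpi,R,k,M,\theta,\delta,r_0$. Each depends only on $d$ and the earlier ones, and $C_d$ depends on $d$ alone. We always require
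$$M\ge100,\qquad\theta\le\min\{1/(10R),1/M\},\qquad\delta\le1.$$
We take $r_0$ so small that $K$ is large and $16r\le c\le\min\{10^{-5},1/M,1/(2k)\}$. Then $Q$ has $\varrho$-diameter at most $c/8$, and the stated bounds on $m$ and $|\nu|(Z)$ hold.

Put $\eta=d/\sqrt R$, so that $10\theta\le\eta$. The function $g=(f_\star-c)/r$ satisfies
$$|g|\le32\sqrt d\,K,\qquad|g(x)-g(y)|\le|x-y|+\theta.$$

Write $\operatorname{avg}_j$ for the average over blocks. If $\zeta_j$ are independent and centered with standard deviation at most $v$, then
$$|\operatorname{avg}_j\mathbb E[g(\xi_j)\zeta_j]|\le C_dRv.\tag{6}$$
To see this, let $h_j$ be the lowest corner point of $\mathcal G_j$. Apply Lemma 4.2 to $j\mapsto g(h_j)/(32\sqrt dR)$ on the grid of blocks, and use $|g(\xi_j)-g(h_j)|\le2\sqrt dR$.

**Step 1. The heavy balls make $g$ rough.** Define
$$\mathcal W(u)=s(-c)\sum_{x\in A}u(x)-s(c)\sum_{y\in B}u(y).$$
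Let $w_h=\mathcal W(\mathbf 1_{H_h})$ and $w_j=\mathcal W(\mathbf 1_{P_j})$. These variables are independent and centered, since $\mathbb E[w_j\mid\tau_j]=\tau_j\epsilon$. Also $\operatorname{Var}w_h\le M/4$ and $\operatorname{Var}w_j\le26$. For large $M$, the central limit theorem gives $\mathbb E|w_h|\ge\sqrt M/4$.

Compare $f_\star$ with $c+rg^\circ\in\mathcal K$, where
$$g^\circ(x)=\sum_h\operatorname{sign}(w_h)\,(\tfrac12-|x-h|)_+ .$$
For $c+ru\in\mathcal K$, Taylor's formula gives
$$r\mathcal W(u)-\frac{r^2}8\sum_{z\in A\cup B}u(z)^2\le F(c+ru)-F(c)\le r\mathcal W(u).$$
Also $|c\,\nu(ru)|\le c^2K^d\le rK^d$. The optimality of $f_\star$ therefore implies
$$\mathcal W(g)\ge\mathcal W(g^\circ)-r(|A|+|B|)/32-2K^d.$$

Replacing $g$ and $g^\circ$ on each ball by their values at its center changes each side by at most $2\theta(|A|+|B|)$. We have $\mathbb E(|A|+|B|)\le2MK^d$ and $\theta,r\le1/M$. The probes contribute at most $C_dK^d$ in expectation, by (6) for $g$ and by $|g^\circ|\le\frac12$ for $g^\circ$. Hence, for large $M$,
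$$\mathbb E\sum_hw_hg(h)\ge(\sqrt M/8-C_d)K^d\ge\sqrt M\,K^d/10.$$

Apply Lemma 4.2 with $u=g/(32\sqrt d)$ and $\zeta_h=w_h/\sqrt M$, taking $t$ small in terms of $d$ and $K$ large. Since $|\mathcal Lg|\le4d$, we obtain $\mathbb E\|\mathcal Lg\|_1\ge\beta_0K^d$, where $\beta_0>0$ depends only on $d$.

Take $S,\gamma$ from Lemma 4.3 with $\beta=\beta_0/2$, and put $\gamma_0=\gamma\beta_0/10$. Require that $S$ divides $R$ and that $\theta\le\min\{\gamma,\gamma_0\}$. Then
$$\mathbb E\,K^{-d}\int_QG_g\ge4\gamma_0.\tag{7}$$

Now fix $\varpi=\gamma_0/(4\sqrt d)$. Then fix $R$ so large that
$$2\sqrt d\,(1-|\Omega_j|/R^d)\le\gamma_0,\qquad\eta\le\gamma_0/2000.$$

**Step 2. Each probe is held by a heavy ball in its own block.** We claim that if $P_j$ is up and has size at most $k$, then
$$g(\xi_j)\ge g(h)+|\xi_j-h|-\eta\quad\text{for some }h\in\mathcal G_j.\tag{8}$$
Lemma 3.1 gives $y\in Z\setminus P_j$ with $g(\xi_j)\ge g(y)+|\xi_j-y|-3\theta$. If $y\in Q_j$, then $y\in H_h$ for some $h\in\mathcal G_j$, and (8) holds with error $6\theta$.

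Otherwise $|\xi_j-y|\ge\sqrt R$. Let $x$ be the point of the segment $[\xi_j,y]$ at distance $\sqrt R/2$ from $\xi_j$. Choose $h\in\mathcal G_j$ with $|h-x|\le\sqrt d/2$. Apply the inequality
$$|v+v'|\le|v|+\langle v/|v|,v'\rangle+|v'|^2/(2|v|)$$
with $v'=h-x$, once for $v=x-\xi_j$ and once for $v=x-y$. The linear terms cancel, so
$$|\xi_j-h|+|h-y|\le|\xi_j-y|+\eta/2.$$
Since $g(y)\ge g(h)-|h-y|-\theta$, we get (8) with error $\eta/2+4\theta$.

In the same way, a down probe satisfies $g(\xi_j)\le g(h)-|\xi_j-h|+\eta$ for some $h\in\mathcal G_j$.

**Step 3. A comparison principle.** Consider two configurations that agree except as follows. The probe $P_j$ has state $\omega$ in the first and an up state $\omega'$ in the second, both of size at most $k$. The second also has $k'=12(k+1)$ extra $A$-points in each $H_h$ with $h\in\mathcal G_j$. We claim that the two solutions satisfy
$$g(\xi_j)\le g'(\xi_j)+4\eta.\tag{9}$$

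Put $z=(g-g')_+$. Compare $f_\star$ with $f_\star\wedge f_\star'$ in the first problem, and $f'_\star$ with $f_\star\vee f_\star'$ in the second. Add the two inequalities. The terms common to both objectives cancel by (2). Each of the two probe terms changes by at most $(k+1)r\max_{P_j}z$. Since $\ell'\ge1/3$ on $[0,2c]$, we obtain
$$\frac{k'}3\min_{H_h}z\le2(k+1)\max_{P_j}z\quad\text{for each }h\in\mathcal G_j.$$

Take $h$ from (8) applied to $g'$. Then $z(\xi_j)\le z(h)+\eta+\theta$. On each ball, $z$ differs from its value at the center by at most $4\theta$. Thus
$$\max_{P_j}z\le\min_{H_h}z+\eta+9\theta\le\tfrac12\max_{P_j}z+2\eta,$$
which proves (9).

If $\omega'$ is down and the extra points are $B$-points, the same argument with $z=(g'-g)_+$ gives $g(\xi_j)\ge g'(\xi_j)-4\eta$.

**Step 4. Only the direction of a probe matters.** Let $\omega_j$ be the state of $P_j$, and define
$$\phi(\omega)=\operatorname{avg}_j\mathbb E[g(\xi_j)\mid\omega_j=\omega],\qquad\phi_\pm=\phi(\pm1,0,0).$$
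Adding $k'$ independent uniform $A$-points to each heavy ball of $Q_j$ changes the law of the data by the density
$$W_j=\prod_{h\in\mathcal G_j}\frac{a_h(a_h-1)\cdots(a_h-k'+1)}{(Ms(c))^{k'}},\qquad a_h=|A\cap H_h|.$$
We have $\mathbb EW_j=1$. For fixed $R$ and $k$, $\operatorname{Var}W_j\to0$ as $M\to\infty$, uniformly in $c$.

For $\omega,\omega'$ as in Step 3, inequality (9) gives
$$\phi(\omega)\le\phi(\omega')+4\eta+\operatorname{avg}_j\mathbb E[g(\xi_j)\zeta_j],\qquad\zeta_j=\frac{(W_j-1)\mathbf 1\{\omega_j=\omega'\}}{\Pr[\omega_j=\omega']}.$$
The $\zeta_j$ are independent and centered, with variance $\operatorname{Var}W_j/\Pr[\omega_j=\omega']$. The denominator is bounded below in terms of $\varpi$ and $k$. By (6), the last term is at most $\eta$ once $M$ is large.

Interchanging two up states, and treating down states in the same way, we find that for all states of size at most $k$,
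$$|\phi(\omega)-\phi_+|\le5\eta\ \text{ if $\omega$ is up},\qquad|\phi(\omega)-\phi_-|\le5\eta\ \text{ if $\omega$ is down}.\tag{10}$$

**Step 5. Up and down are separated.** Keeping all other data fixed, let $g^+,g^0,g^-$ be the solutions when $P_j$ is empty and has type $1,0,-1$.

The three objectives differ by nondecreasing functionals. If $F'-F''$ is nondecreasing and $f',f''$ are the respective greatest maximizers, then (2) gives
$$F'(f'\vee f'')-F'(f')=F'(f'')-F'(f'\wedge f'')\ge F''(f'')-F''(f'\wedge f'')\ge0.$$
So $f'\vee f''$ maximizes $F'$, and hence $f''\le f'$. Therefore $g^-\le g^0\le g^+$. Step 2 now gives
$$g^+(\xi_j)\ge U_{g^0}(\xi_j)-\eta,\qquad g^-(\xi_j)\le V_{g^0}(\xi_j)+\eta.$$

The restriction of $g^0$ to $\mathcal G$ does not depend on $\xi_j$. Indeed, its objective does not involve $P_j$, and every 1-Lipschitz function on $Z\setminus P_j$ extends to $Z$ by McShane's theorem. Hence
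$$\phi_+-\phi_-\ge\operatorname{avg}_j\mathbb E\Big[\frac1{|\Omega_j|}\int_{\Omega_j}G_g\ \Big|\ \tau_j=0\Big]-2\eta.$$
Since $|G_g|\le\sqrt d$, removing the conditioning costs at most $4\sqrt d\,\varpi=\gamma_0$. Replacing $\Omega_j$ by $Q_j$ costs at most $\gamma_0$. By (7),
$$\phi_+-\phi_-\ge\gamma_0.\tag{11}$$

**Step 6. Conclusion.** Let $N_j$ be the size of $P_j$, and put
$$\tilde\tau_j=\tau_j\mathbf 1\{N_j\le k\}/\Pr[N_j\le k\mid\tau_j].$$
Both $\tau_j$ and $\tilde\tau_j$ are centered, and $\|\tau_j-\tilde\tau_j\|_2\to0$ as $k\to\infty$, uniformly in $c$. Fix $k$ so large that
$$C_dR\,\|\tau_j-\tilde\tau_j\|_2\le0.005\,\varpi\gamma_0,$$
and so that the difference in Lemma 3.1(1) remains at least $0.02$ after conditioning on $N_j\le k$. This choice does not involve $M$.

By (10) and (11),
$$\operatorname{avg}_j\mathbb E[\tilde\tau_jg(\xi_j)]\le\varpi(-0.02\gamma_0+10\eta)\le-0.015\,\varpi\gamma_0.$$
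Applying (6) to $\tau_j-\tilde\tau_j$ gives $\operatorname{avg}_j\mathbb E[\tau_jg(\xi_j)]\le-0.01\,\varpi\gamma_0$.

Require $\theta\le\varpi\gamma_0/400$. Since $\mathbb E\tau_j=0$ and $|\pi_{P_j}(g)-g(\xi_j)|\le2\theta$, inequality (3) yields
$$\mathbb E\,\nu(f_\star)\le\big(2M\delta^2-10^{-5}\varpi\gamma_0R^{-d}\big)\,rK^d.$$
Take $\gamma_1=\frac12\cdot10^{-5}\varpi\gamma_0R^{-d}$ and $\delta^2=\gamma_1/(2M)$. ∎

### 6.3 Proofs in Section 5

**Proof of Proposition 5.1.** Both labels occur in $Z_0$, so its part of the training objective has a 1-Lipschitz maximizer $f_0$. Differentiating along constant shifts gives $a=\sum_zs(f_0(z))$, where the sum runs over the training points in $Z_0$. Thus $\min f_0\le\log(a/b)\le\max f_0$, and so $|f_0|\le c+\operatorname{diam}_\varrho Z_0$.

Let $\tilde f$ equal $f_0$ on $Z_0$, $f_{\star,i}$ on $Z_i$ for $1\le i\le J$, and $-f_{\star,i}$ on $Z_i$ for $i>J$. By (c), it is 1-Lipschitz for $\varrho$ on the union, so it extends to a member of $\mathcal F$. By Lemma 2.1, it maximizes $2nL_n+cnT$ on each piece separately, and therefore over $\mathcal F$. For $f\in\mathcal O_\Delta$,
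$$c\,(T[f]-T[\tilde f])\le2(L_n[\tilde f]-L_n[f])\le2\Delta.$$
This is the first inequality.

Gluing the untilted maximizers in the same way shows that $2n\max_{\mathcal F}L_n$ is the sum of the maxima on the pieces. Call a cluster *bad* if $f$ is not strictly positive on it (for $i\le J$), or not strictly negative on it (for $i>J$). By Lemma 2.1(2), at most $160n\Delta/(c^2m)$ clusters are bad. Every other cluster contributes $\nu_i(Z_i)\ge cm/3$ to $nT[\operatorname{Sign}f]$. A bad cluster contributes at least $\nu_i(Z_i)-2m$. Summing gives the second inequality. ∎

**Proof of Theorem 5.2.** Choose $\rho_0>0$ and points $x_0,x_+,x_-\in\mathcal M$ at mutual distances at least $10\rho_0$. We place $Z_0$, the first $J$ clusters and the last $J$ clusters within distance $\rho_0$ of $x_0$, $x_+$ and $x_-$, respectively.

All clusters will have the same masses $\mu_p(Z)$ and $\mu_q(Z)$. Hence $p$ and $q$ each give mass $m_0$ to their union. We will arrange that $m_0$ is at most $1/2$ and is bounded below by a constant. The remaining mass is spread uniformly on $Z_0$, which gives (b).

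At first let the two training sizes be independent ${\rm Poisson}(n)$ variables. The data in different pieces are then independent. Call a probability *negligible* if it is $n^{-\omega(1)}$, uniformly in $\Lambda$, $\sigma$ and $D$.

*Near-manifold setting.* Take $J=1$, $N=2\lfloor n/208\rfloor$, $\delta=10^{-4}$ and $c=\delta\sqrt r$. Since $D\ge C\log n$, Hoeffding's inequality for scaled random sign vectors gives $N$ points with all mutual distances in $[0.9993\sigma,0.9997\sigma]$. Surround them by balls of radius $10^{-4}\sigma$, and use these as probes with uniform measures.

Place two copies of this configuration, one with a center at $x_+$ and one with a center at $x_-$. Let $Z_0$ be the ball of radius $\sigma$ about $x_0$. The support lies within distance $\sigma$ of $\mathcal M$, so $p,q\in\mathcal P_\sigma$. For small $\kappa$, conditions (a)–(c) and the hypotheses of Proposition 3.2 hold, and $1/3\le m_0\le1/2$.

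Since $rn\ge\sqrt n$, outside an event of negligible probability $\mathcal E$ holds in both clusters and
$$\frac1n\sum_i\nu_i(f_{\star,i})\le-\kappa_1r,\tag{12}$$
where $\kappa_1>0$ is a constant.

*On-manifold setting.* Take the parameters of Proposition 4.1, and put $J=\lfloor\kappa_2n/K^d\rfloor$ for a small constant $\kappa_2\le1/(4M)$. We have
$$(\Lambda/c)^d=n(r/c)^d\ge n/(32\sqrt dK)^d.$$
So for small $\kappa_2$, we can choose $J$ points of $\mathcal M$ within $\rho_0/2$ of each of $x_\pm$, at mutual distances at least $5c/\Lambda$.

Near each chosen point $x_i$, the manifold is the graph of a function $\varphi_i$ over its tangent plane, with $|\nabla\varphi_i(v)|\le C|v|$. In these coordinates, map $Q$ into $\mathcal M$ by
$$\psi_i(u)=x_i+\big(n^{-1/d}u,\ \varphi_i(n^{-1/d}u)\big).$$
The metric $\Lambda|\psi_i(u)-\psi_i(u')|$ lies between $r|u-u'|$ and $r(|u-u'|+CK^3n^{-2/d})$. Since $K\le r^{-1/2}$ and $n^{-1/d}\le r$, we have $K^3n^{-2/d}\le r^{1/2}\to0$. Thus (4) holds for large $n$.

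Use one common design for all $2J$ maps. Let $Y$ be the average over $i$ of $\mathbb E[\nu_i(f_{\star,i})\mid\text{design}]$. Then $\mathbb EY\le-\gamma_1rK^d$ and $|Y|\le K^d$. Since $d\ge3$,
$$c^2K^d\ge r^{-1/2}/C\ge(\log n)^{3/2}/C.\tag{13}$$
By Hoeffding's inequality, $\Pr[|\sum_j\tau_j|>cK^d]\le2e^{-c^2K^d/2}=o(r)$. We can therefore fix a design with
$$\Big|\sum_j\tau_j\Big|\le cK^d\qquad\text{and}\qquad Y\le-\gamma_1rK^d/2.$$
It is calibrated, because $\mu_p(Z)=s(c)m+\epsilon\sum_j\tau_j$ and $m\ge K^d$.

Push the clusters forward by the maps $\psi_i$, and let $Z_0$ be the part of $\mathcal M$ within distance $\rho_0$ of $x_0$. Then (a)–(c) hold, and $M\kappa_2/2\le m_0\le1/2$. Each ball has probability at most $M/n$, and $\psi_i$ multiplies volume by at least $1/n$. The densities are therefore bounded by a constant.

By (13) and Lemma 2.1, $\mathcal E$ holds in all clusters outside an event of negligible probability. The variables $\nu_i(f_{\star,i})$ are independent and bounded in absolute value by $2cK^d$. By Hoeffding's inequality, their average exceeds $-\gamma_1rK^d/4$ with probability at most $e^{-Jr/C}$. This is negligible, since
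$$Jr\ge nr^{1+d/2}/C\ge n^{1/6}/C.$$
So (12) holds in this setting too, with another constant $\kappa_1$.

*Both settings.* The bound on $p/q$ follows from the definitions of the probes and the heavy balls. The condition on the counts in $Z_0$ fails with probability at most $4e^{-c^2n/C}$, which is negligible.

Both training sizes equal $n$ with probability at least $1/(e^2n)$. Conditioning on this event gives the original sampling model and keeps negligible probabilities negligible. Proposition 5.1 with $\Delta=\kappa r^{3/2}$ now gives
$$T[f]\le(-\kappa_1+2\kappa/\delta)\,r,\qquad T[\operatorname{Sign}f]\ge\big(\tfrac23m_0\delta-320\kappa/\delta^2\big)\sqrt r.$$
For small $\kappa$, this is part 2.

For part 1, let $\chi$ be a difference of two smooth radial bumps. It equals $\pm1$ within distance $\rho_0$ of $x_\pm$, and vanishes beyond distance $2\rho_0$ from these points. For small $c$, the function $f_{\rm tar}=c\chi$ is 1-Lipschitz on $\mathbb R^D$. Using $\ell(u)\ge u/2-u^2/8$ and $\nu(Z)\ge cm/3$,
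$$L[f_{\rm tar}]\ge\frac Jn\Big(\frac{c\,\nu(Z)}2-\frac{c^2m}8\Big)\ge\frac{m_0\delta^2}{24}\,r.$$

For part 3, condition on the trained function and on the event in part 2. The oscillation of $\hat f$ on the support is at most $C\Lambda$, and $r/\Lambda\ge n^{-1/2}\log n$ in both settings. By (1) and Hoeffding's inequality, the logit test rejects with probability at most
$$\Pr[\hat T[\hat f]\ge0]\le e^{-(\log n)^2/C}\le1/n.$$
For the accuracy test, (1) gives $t_\alpha\le2/\sqrt{n\alpha}\le\kappa\sqrt r/2$. It therefore fails to reject with probability at most $e^{-nr/C}\le1/n$. ∎

**Proof of Proposition 5.3.** We use Dudley's theorem [13] in the following form. If a compact set has $t$-covering numbers at most $C_0t^{-d}$ for $t\le1$, with $d>2$, then every distribution $\mu$ on it satisfies $\mathbb EW_1(\hat\mu_n,\mu)\le Cn^{-1/d}$. Here $W_1$ is the Wasserstein distance, and $C$ depends only on $C_0$, $d$ and the diameter.

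Move each point to a nearest point of $\mathcal M$. Since $\mathbb E\operatorname{dist}(X,\mathcal M)\le3\sigma$, we get
$$\mathbb EW_1(\hat p_{\rm tr},p)\le6\sigma+Cn^{-1/d}.$$
The Efron–Stein inequality gives $\operatorname{Var}W_1(\hat p_{\rm tr},p)\le C/n$. The same bounds hold for $q$. Since $\ell$ is 1-Lipschitz, with probability at least $1-Cn^{2/d-1}$,
$$\sup_{\mathcal F}|L_n-L|\le C'\Lambda(\sigma+n^{-1/d}).$$

If the constant in the hypothesis is large, then on this event $L[\hat f]\ge\Lambda n^{-1/d}$. As in [1], the bound $\ell(u)\le u/2$ gives $T[\hat f]\ge4\Lambda n^{-1/d}$.

Given $\hat f$, we have $\operatorname{Var}\hat T\le C\Lambda^2/n$ and $\mathbb E\hat S^2\le C\Lambda^2$. By (1) and the inequalities of Chebyshev and Markov,
$$\hat T[\hat f]>2\Lambda n^{-1/d}>t_\alpha$$
except with probability $C\alpha^{-1}n^{2/d-1}$. ∎

## 7 Conclusion and discussion

For accurately trained large networks and $d\ge3$, the logit test needs in the worst case as much signal as uniform estimation of its training loss does. At a constant factor below that level, its statistic can be negative although the classifier is better than chance. The empirical advantage of logits over accuracy reported in [1] therefore does not extend to a general dominance result.

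The lower bound has limits. It concerns the one-sided test of [1], and a two-sided test would reject on our examples. It does not cover small networks or early stopping that leave the training loss much more than $r^{3/2}$ from the Lipschitz optimum. The densities depend on $n$, as they must, and they vanish between the balls of the construction. The constants are very small, and one comes from compactness, so we make no claim about practical sample sizes.

Three cases remain open: optimization errors between $r^{3/2}$ and $r$, on-manifold data with $d\le2$, and the dependence on $\sigma$ when $D\ll\log n$.

## Appendix: Proofs of technical lemmas

**Proof of Lemma 2.1.** We have $\nu(Z)=m\tanh(c'/2)$ for some $c'$ with $|c'-c|\le c/16$. This gives the bounds on $\nu(Z)$. The event $\mathcal E$ holds if both $|A|$ and $|B|$ are within relative error $c/40$ of their means. The Poisson Chernoff bound then gives the probability estimate.

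The derivative of $F$ at $f$ along constant shifts is $|A|-\sum_{z\in A\cup B}s(f(z))$. On $\mathcal E$,
$$s(7c/8)\le|A|/(|A|+|B|)\le s(9c/8).$$
Since $s'\ge1/5$ on $[0,2c]$, the derivative is at least $cm/40$ when $f\le5c/8$, and at most $-cm/40$ when $f\ge11c/8$. The tilt adds $c\,\nu(Z)\in[0,c^2m]$, which changes neither sign.

If $f(z_0)=c/2$, then $f\le5c/8$. If $f(z_0)=3c/2$, then $f\ge11c/8$. So the constraint at $z_0$ is inactive at any maximizer, and concavity gives part 1.

In part 2 we have $f\le c/8$. Shifting $f$ upward by $c/2$ therefore increases $F$ by at least $c^2m/80$. ∎

**Proof of Lemma 4.2.** The Laplacian has an orthonormal eigenbasis indexed by $k\in\{0,\dots,N-1\}^d$, with eigenvalues
$$\lambda_k=\sum_i4\sin^2\frac{\pi k_i}{2N}\ge\frac{4|k|^2}{N^2}.$$
In this basis, $\mathbb E\hat\zeta_k^2\le1$ and $\sum_k\lambda_k\hat u_k^2=\langle u,\mathcal Lu\rangle\le dN^d$.

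The mode $k=0$ contributes at most $N^{1+d/2}\le N^{d-1/2}$. By Cauchy–Schwarz, the modes with $0<|k|\le tN$ contribute at most
$$(dN^d)^{1/2}\Big(\sum_{0<|k|\le tN}\frac{N^2}{4|k|^2}\Big)^{1/2}\le C_dN^dt^{(d-2)/2}.$$
The remaining modes have $\lambda_k\ge4t^2$, so they contribute at most $t^{-2}N^{d/2}(\mathbb E\|\mathcal Lu\|_2^2)^{1/2}$. This proves the second bound. Taking $t=\sqrt d$ leaves no remaining modes and proves the first. ∎

**Proof of Lemma 4.3.** Fix an integer $S>10d^2/\beta$ and partition $Q$ into cubes of side $S$. Call a cube $I$ *rough* if $\sum_{h\in I}|\mathcal Lu(h)|\ge\beta S^d$. We claim that there is $\gamma'\in(0,1)$ such that, whenever $\theta\le\gamma'$, every rough cube satisfies $\int_IG_u\ge\gamma'S^d$.

The claim implies the lemma with $\gamma=\gamma'/(4d)$. Indeed, $|\mathcal Lu|\le4d$, so the rough cubes have total volume at least $(\|\mathcal Lu\|_1-\beta K^d)/(4d)$. On the other cubes, $G_u\ge-\theta$.

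Suppose the claim fails. After translation, we get functions $u_i$ on finite subsets of $(\mathbb Z+\frac12)^d$ that satisfy (5) with $\theta_i\to0$. For each of them, $I=[0,S]^d$ is rough and $\int_IG_{u_i}\le\theta_iS^d$. Write $U_i,V_i,G_i$ for the associated functions.

Subtracting constants and passing to a subsequence, we may assume that $U_i$ converges locally uniformly to a 1-Lipschitz function $U$ on $\mathbb R^d$. Since $|u_i-U_i|\le\theta_i$ on the grid, $u_i\to U$ at the grid points of $I$. The functions $G_i+\theta_i$ are nonnegative and 2-Lipschitz, and their integrals over $I$ tend to 0. Hence $G_i\to0$ uniformly on $I$.

Take $x\in I$ lying on no line through two lattice points. Let $h_i$ and $h_i'$ attain $U_i(x)$ and $V_i(x)$. Then
$$G_i(x)\ge|x-h_i|+|x-h_i'|-|h_i-h_i'|-\theta_i.$$
If both sequences were bounded, $x$ would lie on a segment between lattice points. So along a subsequence, one of them tends to infinity in a limiting direction.

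- If $|h_i|\to\infty$, pass to the limit in $U_i(y)\le U_i(x)+|y-h_i|-|x-h_i|$. This gives an affine majorant of $U$ on $\mathbb R^d$ that touches $U$ at $x$.
- If $|h_i'|\to\infty$, pass to the limit in $U_i(y)\ge V_i(x)+|x-h_i'|-|y-h_i'|-\theta_i$. This gives an affine minorant that touches $U$ at $x$.

These affine functions have unit slope. The points of $I$ that have such a majorant form a closed set, and so do the points that have such a minorant. The union of the two sets is dense in $I$, so they cover $I$.

If one set is empty, $U$ is convex or concave on $I$. Otherwise the sets meet, because $I$ is connected. At a common point the majorant and the minorant coincide, so $U$ is affine. In every case, $U$ is convex or concave on $I$.

Along each coordinate line of the grid in $I$, the second differences of $U$ therefore have one sign, and their sum has absolute value at most 2. The interior grid points of $I$ thus contribute at most $2dS^{d-1}+o(1)$ to $\sum_{h\in I}|\mathcal Lu_i(h)|$. The boundary grid points contribute at most $8d^2S^{d-1}$. Roughness now gives $\beta S^d\le10d^2S^{d-1}$, which contradicts the choice of $S$. ∎
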